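\documentclass[preprint,3p,times,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\Sens}{\mathrm{Sens}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\clr}{\mathrm{clear}}
\newcommand{\ins}{\mathrm{ins}}
\newcommand{\suf}{\mathrm{suf}}

\begin{document}

\begin{frontmatter}

\title{When the panel design decides: exact conditions for the accuracy--safety paradox with unequal raters and non-uniform panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Automated checks of the critical view of safety are validated against the votes of small expert panels. Xiang, Yu and Xu proved that, for uniformly sampled panels, the most sensitive rule at a given average false-confirmation rate is also the rule that most often confirms disputed videos. We extend this accuracy--safety paradox to unequal raters and non-uniform panels, and we find where it stops. For raters with arbitrary monotone response curves, we characterize the designs that have the paradox at every vote cutoff and under every reweighting of the raters. They include all strongly Rayleigh designs, and hence stratified and conditional Poisson sampling. For three raters drawn uniformly from a list of admissible panels, the paradox holds for all monotone raters if and only if the list is the set of bases of a matroid. For Rasch raters whose strictness spans $\Delta$ logits, it holds under every allocation of three-rater panels if and only if $\Delta\le 2\log(2+\sqrt3)\approx2.63$. For per-criterion majorities with identical raters and any number of independent criteria, the odd panel sizes $m\ge3$ at which it always holds are exactly three and five. In each positive case, reducing additive recognition noise cannot lower disputed false confirmation, for any noise law with a positive density. In each negative case there is a population of videos on which the most sensitive rule is the \emph{safest} for disputed videos.
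\end{abstract}

\begin{keyword}
critical view of safety \sep rater disagreement \sep panel design \sep monotone likelihood ratio \sep strongly Rayleigh measure \sep matroid
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Surgeons establish the critical view of safety (CVS) during laparoscopic cholecystectomy so as not to divide the wrong duct \citep{strasberg1995}. Whether its three criteria were met is a matter of expert judgement. In the SAGES CVS Challenge, each video was rated by three members of a pool of twenty \citep{alapatt2026}. The measured errors of an automated check therefore depend on how the panel was assembled and how its marks were combined.

\citet{xiang2026} found a consequence of this dependence. Call a video \emph{disputed} if the panel rejects it by the narrowest margin. Their main theorem (their Theorem~1) says that, among all rules with the same average false-confirmation rate, the most sensitive rule has the largest false-confirmation rate on disputed videos. Their Theorem~2 adds that this rate does not fall as Gaussian recognition noise is reduced. They call the effect the accuracy--safety paradox.

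Both theorems assume a uniformly drawn panel and one vote per rater. The authors extend them to a fixed panel of Rasch raters, and they name three things that their theory leaves out: random panels of raters who differ in strictness, allocation that is not uniformly random, and the per-criterion majorities by which SAGES is actually labelled.

We ask which labelling procedures have the paradox. Each of the three omissions can change the answer. For example, a balanced design that seats every rater and every pair of raters exactly as often as uniform sampling does can turn the conclusion into its opposite (Remark~\ref{rem:fano}). Our contributions are:
\begin{enumerate}
\item \textbf{The paradox for general designs and raters} (Sections~\ref{sec:dichotomy}--\ref{sec:designs}). We give a necessary and sufficient condition on a design for the paradox to hold at all cutoffs, for all monotone raters and under all reweightings, and we show that every strongly Rayleigh design meets it (Theorem~\ref{thm:design}). With Corollary~\ref{cor:ideal}, this contains the main theorem of \citet{xiang2026} and its Rasch extension, and it removes the total positivity and garbling conditions from their comparison of noisy recognizers.
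\item \textbf{A classification for three raters} (Section~\ref{sec:designs}). A list of admissible panels supports the paradox for all monotone raters exactly when it is a matroid (Theorem~\ref{thm:matroid}).
\item \textbf{A sharp threshold for arbitrary allocation} (Section~\ref{sec:rasch}). For Rasch raters, no condition on the design is needed until the spread of strictness passes an explicit constant (Theorem~\ref{thm:rasch}).
\item \textbf{Per-criterion majorities} (Section~\ref{sec:criteria}). With identical raters and independent criteria, the paradox holds for panels of three or five and can fail for every larger odd panel (Theorem~\ref{thm:criteria}).
\end{enumerate}

\section{Related work}\label{sec:related}

\paragraph{The accuracy--safety paradox} The closest work is \citet{xiang2026}. We take from it the risks, the ideal recognizer, and the observation that the paradox follows when two likelihood ratios increase together. Our comparison of rules by a single crossing of their acceptance curves is the classical device of \citet{karlin1956} and \citet{lehmann1988}.

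\paragraph{Monotone likelihood ratios of vote counts} For a fixed set of binary items with monotone response curves, the total score has a monotone likelihood ratio in the latent trait \citep{grayson1988,huynh1994,unlu2008}. This settles a fixed panel. Applied to the whole pool and composed with the hypergeometric kernel \citep{karlin1968}, it also settles a uniformly drawn panel. That argument is not available for other designs, because the number of experts in the pool who would pass a video no longer determines the law of the panel's vote. The property can fail for items with more than two categories \citep{hemker1996}. \citet{koopman2025} study stochastic ordering when each subject is rated by several respondents. We know of no earlier characterization in terms of the panel design.

\paragraph{Negative dependence and matroids} Strongly Rayleigh measures were introduced by \citet{borcea2009} and include standard unequal-probability sampling schemes \citep{branden2012}. The last assertion of Theorem~\ref{thm:design} is closely related to the stochastic ordering of levels in \citet[Section~4.3]{borcea2009}; we prove it directly by the usual interlacing method. Matroid support is known for homogeneous multi-affine polynomials that are stable \citep{choe2004} or Rayleigh \citep[Theorem~2.23]{branden2020}. We derive it from the monotonicity of a single ratio. The positive half of our three-rater classification rests on the theorem of \citet{wagner2005} that matroids of rank three are Rayleigh.

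\paragraph{Voting on several criteria} The gap between per-criterion majorities and a majority on the conclusion is the doctrinal paradox, whose error rates are analysed by \citet{alabert2018}. Theorem~\ref{thm:criteria} concerns a different quantity, the share of narrow rejections among all rejections.

\section{Problem formulation}\label{sec:problem}

\paragraph{Panels and designs} A panel $A$ is a set of $m\ge2$ raters from a pool $\{1,\dots,J\}$. A \emph{design} $\mu$ is a probability distribution on panels. Its generating polynomial is
\[
g(x)=\sum_A\mu(A)\,x^A,\qquad x^A=\prod_{e\in A}x_e .
\]
For $w\in(0,\infty)^J$, the \emph{reweighting} $\mu^w(A)=\mu(A)w^A/g(w)$ describes raters of unequal availability. The design is \emph{Rayleigh} if $g\,\partial_e\partial_fg\le\partial_eg\,\partial_fg$ on $(0,\infty)^J$ for all $e,f$. It is \emph{strongly Rayleigh} if $g(z)\neq0$ whenever every $z_e$ has positive imaginary part. Fixed panels, uniform sampling, stratified sampling and all their reweightings, including conditional Poisson sampling, are strongly Rayleigh \citep{borcea2009,branden2012}.

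\paragraph{Reference standard and groups} Each member of the panel marks or withholds each of $k$ criteria. Fix a cutoff $h\in\{1,\dots,m-1\}$; majority voting is $h=\lfloor m/2\rfloor$. A video is \emph{sufficient} if every criterion receives more than $h$ marks, and \emph{insufficient} otherwise. Let $V$ count the members who mark all $k$ criteria. An insufficient video has $V\le h$. It is \emph{disputed} if $V=h$ and \emph{clear} if $V<h$. The case $k=1$ is the vote-count reference, and $k=m=3$, $h=1$ is the SAGES reference.

\paragraph{Risks} A rule $\phi\in\{0,1\}$ may use the video $X$ and independent randomization. We write $\Sens(\phi)$, $\FR_\all(\phi)$, $\FR_\dis(\phi)$ and $\FR_\clr(\phi)$ for the probability of confirmation, $\phi=1$, among sufficient, insufficient, disputed and clear videos. The \emph{level} of $\phi$ is $\FR_\all(\phi)$. We consider levels $\alpha\in(0,1)$ and populations in which sufficient, disputed and clear videos all have positive probability.

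\section{Theory}\label{sec:theory}

\subsection{Paradox or reversal}\label{sec:dichotomy}

\begin{assumption}[monotone raters]\label{ass:model}
A video has a latent position $\theta=\theta(X)\in\mathbb R$. The panel is drawn from $\mu$ independently of $X$. Given $X$ and the panel, the marks are independent, and member $e$ marks criterion $j$ with probability $p_{ej}(\theta)$. Each $p_{ej}:\mathbb R\to[0,1]$ is non-decreasing. For $k=1$ we write $p_e$.
\end{assumption}

This assumption is in force throughout. It contains the model of \citet{xiang2026}, in which $Q$ experts of the pool would pass the video: with $\theta=Q$, $p_e(\theta)=\1\{\theta\ge e\}$ and $\mu$ uniform, $V$ given $X$ has their hypergeometric law.

Let $P_\suf(\theta)$, $P_\ins(\theta)$ and $P_\dis(\theta)$ be the probabilities of the corresponding classes given $\theta$. The function $P_\ins$ is non-increasing, so $I=\{\theta:P_\ins(\theta)>0\}$ is an interval. On $I$, the \emph{disputed share} is
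\[
\pi(\theta)=P_\dis(\theta)/P_\ins(\theta).
\]
A rule has the acceptance curve $\psi(\theta)=\P(\phi=1\mid\theta)$. We call $\phi'$ \emph{sharper} than $\phi$ if, for some $\theta_0\in I$, we have $\psi'\le\psi$ on $\{\theta<\theta_0\}$ and $\psi'\ge\psi$ on $\{\theta>\theta_0\}$. The \emph{ideal recognizer} is the randomized threshold rule $\phi^\star$ of level $\alpha$, with curve $\1\{\theta>\theta^\star\}+\gamma\1\{\theta=\theta^\star\}$.

Fix the design, the raters and the cutoff. We say that \emph{the paradox holds} if, for every law of $\theta$ and all rules $\phi,\phi'$ of equal level with $\phi'$ sharper than $\phi$,
\begin{equation}\label{eq:paradox}
\Sens(\phi')\ge\Sens(\phi),\qquad \FR_\dis(\phi')\ge\FR_\dis(\phi),\qquad \FR_\clr(\phi')\le\FR_\clr(\phi).
\end{equation}
We say that \emph{there is a reversal} if, for some law of $\theta$ on two points and every $\alpha$, the rule $\phi^\star$ maximizes $\Sens$ and \emph{minimizes} $\FR_\dis$ among rules of level $\alpha$, and $\FR_\dis(\phi^\star)<\alpha<\FR_\clr(\phi^\star)$.

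\begin{lemma}[dichotomy]\label{lem:dichotomy}
If $\pi$ is non-decreasing on $I$, the paradox holds. Otherwise the paradox fails and there is a reversal.
\end{lemma}

\begin{corollary}[ideal and noisy recognizers]\label{cor:ideal}
Suppose that the paradox holds, and fix a law of $\theta$ and a level $\alpha$.
\begin{enumerate}
\item[(i)] Among all rules of level $\alpha$, $\phi^\star$ maximizes both $\Sens$ and $\FR_\dis$.
\item[(ii)] $\FR_\dis(\phi^\star)\ge\alpha\ge\FR_\clr(\phi^\star)$.
\item[(iii)] Let $\phi_\sigma$ be the level-$\alpha$ threshold rule on the score $\eta(\theta)+\sigma Z$, where $\eta$ is non-decreasing and the independent noise $Z$ has a continuous, strictly increasing distribution function. As $\sigma>0$ decreases, $\Sens(\phi_\sigma)$ and $\FR_\dis(\phi_\sigma)$ do not decrease and $\FR_\clr(\phi_\sigma)$ does not increase.
\end{enumerate}
\end{corollary}

Parts (i) and (ii) are the conclusions of Theorem~1 of \citet{xiang2026}. Part (iii) holds at every level, so it gives the four monotonicity statements of their Theorem~2, including the one on ROC curves. The noise may be heavy-tailed or multimodal. All proofs are in \ref{app:proofs}.

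\subsection{Two theorems on panel designs}\label{sec:designs}

Let $k=1$. For $a,b\in(0,\infty)^J$, expand
\[
g(a+tb)=\sum_{v=0}^m c_v(a,b)\,t^v,\qquad \rho_v=c_v/c_{v-1}\quad(1\le v\le m).
\]
All the $c_v$ are positive. We call $\mu$ \emph{level-monotone} if every $\rho_v(a,b)$ is non-increasing in each coordinate of $a$. In terms of votes, this says that under every reweighting the probability that a given rater sat and voted no, conditional on $V=v$ and on the video, does not increase with $v$.

\begin{theorem}[the designs that have the paradox]\label{thm:design}
For the vote-count reference and any $m\ge2$, the following are equivalent:
\begin{enumerate}
\item[(i)] the paradox holds for every reweighting of $\mu$, every cutoff and all monotone raters;
\item[(ii)] $V$ has a monotone likelihood ratio in $\theta$ for every reweighting of $\mu$ and all monotone raters;
\item[(iii)] $\mu$ is level-monotone.
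\end{enumerate}
Every strongly Rayleigh design has these properties.
\end{theorem}

Necessity is read off from videos on which a no vote is rare. For sufficiency, the symmetry between yes and no votes turns monotonicity in $a$ into monotonicity in $b$. The theorem covers random panels of raters who differ in strictness, in slope and in the shape of their response curves, and who are seated with unequal probabilities.

In practice some panels may be ruled out altogether. A non-empty family of sets of equal size is \emph{a matroid} (more precisely, its set of bases) if, for any members $B,B'$ and any $e\in B\setminus B'$, some $f\in B'\setminus B$ makes $B-e+f$ a member. Two examples are the triples that include a senior rater and the triples whose members come from three different institutions.

\begin{theorem}[three raters need a matroid]\label{thm:matroid}
Consider the vote-count reference.
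\begin{enumerate}
\item[(i)] If the paradox holds under $\mu$ at cutoff $h$ for all monotone raters, then the subsets of size $m-h+1$ of the panels in the support of $\mu$ form a matroid.
\item[(ii)] At cutoff $h=1$, the paradox holds for every reweighting of $\mu$ and all monotone raters if and only if $\mu$ is Rayleigh.
\item[(iii)] Let $m=3$ with majority voting, and let $\mathcal L$ be a non-empty list of panels. If $\mathcal L$ is a matroid, the paradox holds for all monotone raters under the uniform design on $\mathcal L$ and under each of its reweightings. If $\mathcal L$ is not a matroid, then every design with support $\mathcal L$ has a reversal for some monotone raters.
\end{enumerate}
\end{theorem}

For (i), a failed exchange is used to build two videos that the disputed share orders the wrong way. Part (iii) combines (i) and (ii) with Wagner's theorem. It goes beyond strongly Rayleigh designs, since no such design has the Fano matroid as its support \citep{branden2007}.

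\begin{remark}[a balanced design with a reversal]\label{rem:fano}
Let seven raters be the points of the Fano plane, and draw one of its seven lines uniformly. Each rater sits with probability $3/7$ and each pair with probability $1/7$, as in uniform sampling. Take two equally likely kinds of video. The worse kind is passed by three non-collinear raters, so $V=0,1,2$ on $1,3,3$ lines. The better kind is passed by the four raters off the line that misses those three, so $V=0,1,2$ on $1,0,6$ lines. At $\alpha=0.1$, the most sensitive rule confirms half of the better videos and no others. It has $\FR_\dis=0$ and $\FR_\clr=0.25$.
\end{remark}

\begin{remark}[larger panels]\label{rem:larger}
For every $m\ge5$, there is a matroid of panels whose uniform design has a reversal under majority voting for some monotone raters. Theorem~\ref{thm:matroid}(iii) therefore does not extend to these sizes.
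\end{remark}

\subsection{Arbitrary allocation}\label{sec:rasch}

When the design is unknown, a condition on the raters can take its place. Let $k=1$ and $p_e(\theta)=\Lambda(\theta-s_e)$, where $\Lambda$ is the logistic function and $s_e$ is the strictness of rater $e$ \citep{rasch1960}. The \emph{spread} of the pool is $\Delta=\max_es_e-\min_es_e$. Put
\[
\Delta_m=4\operatorname{artanh}\frac1{\sqrt m}=2\log\frac{\sqrt m+1}{\sqrt m-1}.
\]

\begin{theorem}[the critical spread of strictness]\label{thm:rasch}
For Rasch raters:
\begin{enumerate}
\item[(i)] if $\Delta\le\Delta_m$, then under every design $V$ has a monotone likelihood ratio in $\theta$, and the paradox holds at every cutoff;
\item[(ii)] for every $\Delta>\Delta_m$, some pool of spread $\Delta$ and some design with two panels have a reversal at cutoff $1$;
\item[(iii)] for all large $m$, some pool of spread $6/\sqrt m$ and some design have a reversal under majority voting.
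\end{enumerate}
In particular, for three raters and majority voting, the paradox holds for all pools of spread $\Delta$ and all designs if and only if $\Delta\le2\log(2+\sqrt3)$.
\end{theorem}

A higher vote count is evidence both for a better video and for a more lenient panel, and the proof bounds the second effect. The condition in (i) says that no two raters differ by more than $1/\sqrt m$ in their probability of passing any video, which is about $0.58$ for $m=3$. Since $\Delta_m\sim4/\sqrt m$, part (iii) shows that for majority voting in large panels the threshold is correct to within an asymptotic factor of $3/2$.

\subsection{Per-criterion majorities}\label{sec:criteria}

With several criteria, sufficiency is no longer a function of $V$. A video with $V=h$ is accepted whenever the dissenters do not all withhold a common criterion. A monotone likelihood ratio for $V$ therefore does not decide the matter.

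\begin{theorem}[panels of three or five]\label{thm:criteria}
Let $m=2h+1$, and let the raters be identical, $p_{ej}=p_j$ for all $e$. If $m\in\{3,5\}$, the paradox holds for every number $k$ of criteria and all non-decreasing curves $p_1,\dots,p_k$. If $m\ge7$, there is a reversal for some $k$ and some such curves.
\end{theorem}

The proof differentiates the disputed share in one criterion and controls all the others by a correlation inequality. When marks are rarely withheld, the critical derivative tends to $h(h-2)/4$. Five raters are thus the boundary case.

\begin{remark}[uniform sampling is not enough]\label{rem:criteria}
Some condition on the raters is needed. Draw three of four raters uniformly, with two criteria. On the worse video, raters 1, 2 and 3 withhold both criteria. On the better video, rater 1 withholds both, rater 2 only the first and rater 3 only the second. Rater 4 always marks both. The panel $123$ makes both videos clear, the panels $124$ and $134$ make both disputed, and the panel $234$ makes the worse video disputed and the better one sufficient. The disputed share falls from $3/4$ to $2/3$, so there is a reversal.
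\end{remark}

\section{Discussion}\label{sec:discussion}

\paragraph{Why the design matters} A good video is rejected mainly when it meets a strict panel. Under a strongly Rayleigh design, strict raters do not tend to sit together, and the rejections of better videos are increasingly narrow. If strict raters form a standing team, the rejections that remain may be unanimous. An accurate recognizer then spends its error budget on videos labelled clear.

\paragraph{Implications for calibration and datasets} The validity of the certified rule of \citet{xiang2026} does not rest on their panel model, and our results leave it intact. They do bear on which groups to certify. That rule bounds the overall and disputed risks but has no separate constraint for clear videos. In Remark~\ref{rem:fano}, both bounded risks are at most $0.1$ while the clear risk is $0.25$. Unless the labelling procedure is known to meet one of our conditions, the clear group should be certified too. Releasing the composition of each panel would allow the conditions to be examined.

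\paragraph{Limitations} We assume one latent dimension, conditionally independent marks and allocation independent of the video. We analyse no data and do not claim that SAGES satisfies these assumptions. A reversal asserts the existence of an unfavourable population, not that a given population is one. The equivalence in Theorem~\ref{thm:design} concerns all cutoffs and reweightings together. For one design at the majority cutoff with $m\ge4$, we give sufficient conditions and a necessary condition that we have not shown to meet. Theorem~\ref{thm:criteria} treats identical raters only.

\section{Conclusion}\label{sec:conclusion}

The accuracy--safety paradox does not require uniform panels or Gaussian noise. It holds for arbitrary monotone raters under every strongly Rayleigh design. For three-rater majorities its limits are exact: the admissible panels must form a matroid if the raters are unrestricted, and Rasch strictness must span at most $2\log(2+\sqrt3)$ if the design is unrestricted. Past these limits the errors of the best recognizer can move from disputed videos to clear ones.

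\appendix

\section{Proofs}\label{app:proofs}

\paragraph{Reduction to acceptance curves} Given $\theta$, the class of a video is independent of $\phi$. Hence $\P(\phi=1,\text{ disputed})=\E[\psi P_\dis]$, and likewise for the other classes. The rule $\phi^\star$ exists: take $\theta^\star$ to be a $(1-\alpha)$-quantile of $\theta$ among insufficient videos. Because $\alpha>0$ and $P_\ins$ is non-increasing, $\theta^\star\in I$. So $\phi^\star$ is sharper than every rule, with $\theta_0=\theta^\star$.

\paragraph{Proof of Lemma~\ref{lem:dichotomy}} \emph{Monotone share.} Let $\phi'$ be sharper than $\phi$ at equal level, and put $D=\psi'-\psi$, so that $\E[DP_\ins]=0$. Let $o=P_\suf/P_\ins$, which is non-decreasing on $I$. The functions
\[
P_\dis-\pi(\theta_0)P_\ins\qquad\text{and}\qquad P_\suf-o(\theta_0)P_\ins
\]
are non-positive below $\theta_0$, zero at $\theta_0$ and non-negative above it. This includes the points outside $I$, where they equal $0$ and $1$. Their products with $D$ are therefore non-negative. Taking expectations gives $\E[DP_\dis]\ge0$ and $\E[DP_\suf]\ge0$, and then $\E[D(P_\ins-P_\dis)]\le0$. This is \eqref{eq:paradox}.

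\emph{Non-monotone share.} Let $\theta_1<\theta_2$ in $I$ satisfy $\pi(\theta_1)>\pi(\theta_2)$. Couple the two videos with the same panel and the same uniform variables, so that every mark given at $\theta_1$ is also given at $\theta_2$. If $P_\suf(\theta_1)=P_\suf(\theta_2)$, then almost surely both videos or neither are insufficient. When the first is disputed, the second is then insufficient with $V\ge h$, hence disputed. This would give $\pi(\theta_1)\le\pi(\theta_2)$, so in fact $o(\theta_1)<o(\theta_2)$.

Give each point probability $1/2$; all three classes then occur. The curves $(\psi(\theta_1),\psi(\theta_2))$ of level $\alpha$ form a segment with $(\alpha,\alpha)$ in its interior. Moving confirmed insufficient mass $u>0$ from $\theta_1$ to $\theta_2$ changes the confirmed sufficient mass by $u(o(\theta_2)-o(\theta_1))>0$ and the confirmed disputed mass by $u(\pi(\theta_2)-\pi(\theta_1))<0$. The endpoint in this direction has $\psi(\theta_1)=0$ or $\psi(\theta_2)=1$, so it is $\phi^\star$. Thus $\phi^\star$ maximizes $\Sens$, minimizes $\FR_\dis$ and has $\FR_\dis<\alpha$. As $\alpha$ is a weighted average of the disputed and clear rates, $\FR_\clr>\alpha$. Also, \eqref{eq:paradox} fails for $\phi^\star$ and the rule with constant curve $\alpha$. \qed

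\paragraph{Proof of Corollary~\ref{cor:ideal}} For (i), apply \eqref{eq:paradox} with $\phi'=\phi^\star$. For (ii), take $\psi\equiv\alpha$ as well. For (iii), let $\sigma'<\sigma$, with thresholds $\tau'$ and $\tau$. The difference $D=\psi_{\sigma'}-\psi_\sigma$ has the same sign as
\[
\frac{\eta(\theta)-\tau'}{\sigma'}-\frac{\eta(\theta)-\tau}{\sigma},
\]
which is non-decreasing in $\theta$. Since $\E[DP_\ins]=0$, there are $\theta_1,\theta_2\in I$ with $D(\theta_1)\le0\le D(\theta_2)$. If $D$ vanishes at one of them, call that point $\theta_0$. Otherwise let $\theta_0=\sup\{\theta:D(\theta)<0\}\in[\theta_1,\theta_2]\subseteq I$. In both cases $\phi_{\sigma'}$ is sharper than $\phi_\sigma$, and \eqref{eq:paradox} applies. \qed

\paragraph{The law of the vote count} Let $k=1$. Under $\mu^w$, with pass probabilities $p\in(0,1)^J$, put $a_e=w_e(1-p_e)$ and $b_e=w_ep_e$. Then $\E[t^V]=g(a+tb)/g(w)$, so
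\begin{equation}\label{eq:law}
\P(V=v)=c_v(a,b)/g(w).
\end{equation}
The polynomial $c_v$ is homogeneous of degree $m-v$ in $a$, and $c_v(a,b)=c_{m-v}(b,a)$. Also, $a_e\partial_{a_e}\log c_v$ is the probability that $e$ sat and voted no given $V=v$, which is the interpretation of level-monotonicity given in the text.

\paragraph{Rare no votes} We claim that
\begin{equation}\label{eq:rare}
\begin{gathered}
\text{if the paradox holds under $\mu^b$ at cutoff $h$ for all monotone raters,}\\
\text{then $\rho_h(a,b)$ is non-increasing in each coordinate of $a$.}
\end{gathered}
\end{equation}
For small $\varepsilon>0$, let $p_e=1-\varepsilon a_e/b_e$. By \eqref{eq:law} with $w=b$, the disputed share satisfies
\[
\varepsilon\,\frac{\pi}{1-\pi}
=\frac{\varepsilon^{m-h+1}c_h(a,b-\varepsilon a)}{\sum_{v<h}\varepsilon^{m-v}c_v(a,b-\varepsilon a)}
\longrightarrow\rho_h(a,b)\qquad(\varepsilon\to0).
\]
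If $a\ge a'$ coordinatewise, the corresponding vectors satisfy $p\le p'$. They are the values of non-decreasing step curves at two points $\theta<\theta'$. By Lemma~\ref{lem:dichotomy}, the share at $p$ is at most the share at $p'$. The limit gives $\rho_h(a,b)\le\rho_h(a',b)$.

\paragraph{Proof of Theorem~\ref{thm:design}} \emph{(i) implies (iii).} For $v\le m-1$, use \eqref{eq:rare}. The ratio $\rho_m=g(b)/c_{m-1}(a,b)$ is non-increasing in $a$ for every design.

\emph{(iii) implies (ii).} Since $\rho_v(a,b)=1/\rho_{m-v+1}(b,a)$, each $\rho_v$ is also non-decreasing in $b$. Raising $p$ at fixed $w$ lowers $a$ and raises $b$. So $c_l/c_j=\rho_{j+1}\cdots\rho_l$ is non-decreasing in $p\in(0,1)^J$ for $j\le l$. Hence, for $\theta\le\theta'$,
\begin{equation}\label{eq:mlr}
\P(V=l\mid\theta')\,\P(V=j\mid\theta)\ge\P(V=l\mid\theta)\,\P(V=j\mid\theta').
\end{equation}
Both sides are polynomials in the pass probabilities, so the values $0$ and $1$ are covered by continuity.

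\emph{(ii) implies (i).} Take $l=h$ in \eqref{eq:mlr} and sum over $j\le h$. This gives $P_\dis(\theta')P_\ins(\theta)\ge P_\dis(\theta)P_\ins(\theta')$, and Lemma~\ref{lem:dichotomy} applies.

\emph{Strongly Rayleigh designs.} Fix $a$, $b$ and $e$. Let $G(t)=g(a+tb)$ and $H(t)=(\partial_eg)(a+tb)=\sum_vH_vt^v$, so that $H_v=\partial_{a_e}c_v$. If $\operatorname{Im}t>0$, all coordinates of $z=a+tb$ lie in the upper half-plane, so $G(t)\neq0$. As $G$ has positive coefficients, all its zeros are real and negative.

Since $g$ is affine in $z_e$, we also have $g(z)+u\,\partial_eg(z)\neq0$ whenever $\operatorname{Im}u\ge0$. Thus either $H(t)=0$ or $\operatorname{Im}(-G(t)/H(t))<0$. In both cases $\operatorname{Im}(H(t)/G(t))\le0$ for $\operatorname{Im}t>0$. Near a pole $-\lambda$, the real rational function $H/G$ is asymptotic to $\kappa(t+\lambda)^{-n}$ with $\kappa\neq0$ real. Approaching the pole at angle $\omega$ gives $\kappa\sin(n\omega)\ge0$ for every direction $\omega$ into the upper half-plane, which forces $n=1$ and $\kappa>0$. Because $\deg H<\deg G$,
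\[
H(t)=\sum_i\kappa_i\,\frac{G(t)}{t+\lambda_i},\qquad\kappa_i>0,\quad\lambda_i>0,
\]
where the sum, possibly empty, runs over the poles.

Fix $i$ and write $G(t)/(t+\lambda_i)=\sum_{v=0}^{m-1}d_vt^v$, with $d_{-1}=d_m=0$. This polynomial has only negative zeros. Its coefficients are therefore positive and, by Newton's inequalities, $d_v^2\ge d_{v-1}d_{v+1}$. From $c_v=\lambda_id_v+d_{v-1}$ we get $d_v/c_v=1/(\lambda_i+d_{v-1}/d_v)$ for $v<m$, and $d_m/c_m=0$. So $d_v/c_v$ is non-increasing in $v$. Summing over $i$, the same holds for $H_v/c_v$, and
\[
\partial_{a_e}\log\rho_v=H_v/c_v-H_{v-1}/c_{v-1}\le0 .
\]
Thus $\mu$ is level-monotone. \qed

\paragraph{Proof of Theorem~\ref{thm:matroid}} \emph{Part (i).} Put $\ell=m-h+1\ge2$ and
\[
g_i(x)=c_{m-i}(x,\1)=\sum_{|U|=i}\P(U\subseteq A)\,x^U .
\]
By \eqref{eq:rare} with $b=\1$, the ratio $R=g_\ell/g_{\ell-1}=1/\rho_h(\cdot,\1)$ is non-decreasing in each coordinate. By continuity, this extends to non-negative points at which $g_{\ell-1}>0$.

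Let $\mathcal B$ be the family of $\ell$-sets $U$ with $\P(U\subseteq A)>0$. Suppose that $B,B'\in\mathcal B$ and $e\in B\setminus B'$, and that $B-e+f\notin\mathcal B$ for all $f\in B'\setminus B$. Let $x'$ be the indicator vector of $B'$. Then $R(x')>0$; choose $0<\varepsilon<R(x')$. For $M\ge1$, let $x$ equal $M$ on $B-e$, $\varepsilon$ at $e$, $1$ on $B'\setminus B$ and $0$ elsewhere. Then $x\ge x'$, so $R(x)\ge R(x')$. The only member of $\mathcal B$ that contains $B-e$ and lies in the support of $x$ is $B$. Hence, as $M\to\infty$,
\[
R(x)=\frac{\varepsilon M^{\ell-1}\P(B\subseteq A)+O(M^{\ell-2})}{M^{\ell-1}\P(B-e\subseteq A)+O(M^{\ell-2})}
\longrightarrow\varepsilon\,\frac{\P(B\subseteq A)}{\P(B-e\subseteq A)}\le\varepsilon<R(x'),
\]
a contradiction.

\emph{Part (ii).} At $h=1$,
\[
\frac{\pi}{1-\pi}=\rho_1(a,b)=\sum_eb_e\,\partial_e\log g(a).
\]
The design is Rayleigh exactly when each of the non-negative functions $\partial_e\log g$ is non-increasing in every coordinate. In that case $\rho_1$ does not decrease when $a$ falls and $b$ rises. So $\pi$ is non-decreasing in $p\in(0,1)^J$, and by continuity wherever it is defined. Lemma~\ref{lem:dichotomy} gives the paradox. Conversely, \eqref{eq:rare} shows that $\rho_1(\cdot,b)$ is non-increasing for every $b$. Letting $b$ tend to the $e$th unit vector shows that $\partial_e\log g$ is non-increasing.

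\emph{Part (iii).} Here $h=1$ and $\ell=3$. Theorem~1.1 of \citet{wagner2005} states that the uniform distribution on the bases of any matroid of rank three is Rayleigh. The first assertion follows from (ii). The second follows from (i) and Lemma~\ref{lem:dichotomy}. \qed

\paragraph{Remark~\ref{rem:larger}} The uniform distribution on the bases of the rank-four matroid $S_8$ is not Rayleigh \citep{choe2006}. By Theorem~\ref{thm:matroid}(ii), for some weights $w$ and some monotone raters, the disputed share at cutoff $1$ strictly decreases between two videos. By continuity and scaling we may take $w$ to be integral. Replace each rater $e$ by $w_e$ copies with the same curve, and each basis by all choices of one copy per member. The new list is a matroid, and its uniform design gives $V$ the same law as before. Now add to every panel $h-1$ raters who always vote yes and $m-h-3$ who always vote no. For $h=\lfloor m/2\rfloor$ and $m\ge5$, both numbers are non-negative. The list is still a matroid, and its disputed share at cutoff $h$ is the former share at cutoff $1$. \qed

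\paragraph{Proof of Theorem~\ref{thm:rasch}} Put $T=\tanh(\Delta/4)$, so that $\Delta\le\Delta_m$ means $mT^2\le1$. The logistic density is symmetric and unimodal, so
\begin{equation}\label{eq:gap}
\sup_u\,[\Lambda(u+\Delta)-\Lambda(u)]=\Lambda(\Delta/2)-\Lambda(-\Delta/2)=T .
\end{equation}
Fix $\theta$. Let $y_e=\exp(\theta-s_e)$, $E_v(A)=\sum_{U\subseteq A,\,|U|=v}y^U$ and $M(A)=\sum_{e\in A}p_e(\theta)$. Then $\P(V=v\mid\theta,A)=E_v(A)/\prod_{e\in A}(1+y_e)$, whose logarithmic derivative in $\theta$ is $v-M(A)$. Write $\mu_v$ for the law of the panel given $\theta$ and $V=v$. Averaging over panels gives
\begin{equation}\label{eq:slope}
\frac{d}{d\theta}\log\frac{\P(V=v+1\mid\theta)}{\P(V=v\mid\theta)}=1-\bigl(\E_{\mu_{v+1}}M-\E_{\mu_v}M\bigr).
\end{equation}

\emph{Part (i).} The ratio $\mu_{v+1}(A)/\mu_v(A)$ is proportional to $E_{v+1}(A)/E_v(A)$. From
\[
(v+1)E_{v+1}(A)=\sum_{U\subseteq A,\,|U|=v}y^U\sum_{e\in A\setminus U}y_e ,
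\]
the latter lies between $\frac{m-v}{v+1}\min_ey_e$ and $\frac{m-v}{v+1}\max_ey_e$, with the extremes taken over the pool. It therefore varies between panels by a factor of at most $\exp(\Delta)$. So the log-odds of any set of panels with probability in $(0,1)$ rises by at most $\Delta$ from $\mu_v$ to $\mu_{v+1}$. By \eqref{eq:gap}, the probability of any set of panels rises by at most $T$. Again by \eqref{eq:gap}, the values of $M$ lie in an interval of length at most $mT$. Integrating $\mu_{v+1}(M>u)-\mu_v(M>u)$ over that interval gives
\[
\E_{\mu_{v+1}}M-\E_{\mu_v}M\le mT^2\le1 .
\]
Thus \eqref{eq:slope} is non-negative and \eqref{eq:mlr} holds. The paradox follows as in Theorem~\ref{thm:design}.

\emph{Part (ii).} Take two disjoint panels: $A_1$, whose members have strictness $-\Delta/2$, and $A_2$, whose members have strictness $\Delta/2$. At $\theta=0$ we have $M(A_1)-M(A_2)=mT$. Choose the design so that $\mu_0(A_1)=\Lambda(-\Delta/2)$ at this point. Since $E_1(A_1)/E_1(A_2)=\exp(\Delta)$, we get $\mu_1(A_1)=\Lambda(\Delta/2)$. For $v=0$, \eqref{eq:slope} then equals $1-mT^2<0$. So $\pi$ strictly decreases near $0$, and Lemma~\ref{lem:dichotomy} gives a reversal.

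\emph{Part (iii).} Take two equally likely disjoint panels, with strictness $0$ and $6/\sqrt m$, and let $\theta=2z/\sqrt m$ with $z$ fixed. The two vote counts are binomial, with means $m/2+z\sqrt m/2+o(1)$ and $m/2+(z-3)\sqrt m/2+o(1)$ and variances asymptotic to $m/4$. By the local and integral de Moivre--Laplace theorems,
\[
\frac{\sqrt m}{2}\,\pi(\theta)\longrightarrow\frac{\Phi'(z)+\Phi'(z-3)}{\Phi(-z)+\Phi(3-z)},
\]
where $\Phi$ is the standard normal distribution function. At $z=0$ the limit exceeds $\Phi'(0)/1.5>0.265$. At $z=3/2$ it equals $2\Phi'(3/2)<0.260$. So $\pi$ fails to be non-decreasing for large $m$. \qed

\paragraph{Proof of Theorem~\ref{thm:criteria}} \emph{The disputed share.} Let $r=h+1$, $C=\binom mh=\binom mr$, $\varepsilon_j=1-p_j(\theta)$ and $F(\varepsilon)=\P(\mathrm{Bin}(m,\varepsilon)\ge r)$, so that $F'(\varepsilon)=rC\varepsilon^h(1-\varepsilon)^h$. A video is disputed exactly when some $h$ members mark everything and the other $r$ all withhold a common criterion. These events are disjoint for different sets of $h$ members. Hence
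\[
\pi=\frac{C\prod_j(1-\varepsilon_j)^h\,\bigl[1-\prod_j(1-\varepsilon_j^r)\bigr]}{1-\prod_j(1-F(\varepsilon_j))}.
\]
Work in $(0,1)^k$, write $\varepsilon=\varepsilon_1$, and define $x,y\ge0$ by
\[
1+x=\prod_{j\ge2}(1-\varepsilon_j^r)^{-1},\qquad 1+y=\prod_{j\ge2}(1-F(\varepsilon_j))^{-1}.
\]
As a function of $\varepsilon$, the share is proportional to $(1-\varepsilon)^h(x+\varepsilon^r)/(y+F(\varepsilon))$, so
\begin{equation}\label{eq:L}
L:=\frac{\partial\log\pi}{\partial\varepsilon}
=\frac{r\varepsilon^h}{x+\varepsilon^r}-\frac h{1-\varepsilon}-\frac{rC\varepsilon^h(1-\varepsilon)^h}{y+F(\varepsilon)} .
\end{equation}
If $L\le0$ everywhere, then by symmetry and continuity $\pi$ is non-increasing in every $\varepsilon_j$ wherever it is defined, and Lemma~\ref{lem:dichotomy} gives the paradox. If $L>0$ at some point, a small increase in $p_1$ lowers $\pi$, and the lemma gives a reversal.

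\emph{Reduction to a polynomial inequality.} Criterion $j$ has a majority exactly when none of the $C$ sets of $r$ members withholds it unanimously. Harris's inequality states that increasing events of independent variables are non-negatively correlated \citep{harris1960}. It gives $1-F(\varepsilon_j)\ge(1-\varepsilon_j^r)^C$, and so
\[
y\le(1+x)^C-1=Cx+K,\qquad K:=(1+x)^C-1-Cx .
\]
Put $N=(r/h)\varepsilon^h(1-\varepsilon)-\varepsilon^r-x$. The first two terms of \eqref{eq:L} sum to $hN/((x+\varepsilon^r)(1-\varepsilon))$, so $L\le0$ if $N\le0$. For $N>0$, clearing denominators shows that it suffices to prove
\begin{equation}\label{eq:W}
W:=\frac{rC}{h}\,\varepsilon^h(1-\varepsilon)^r(x+\varepsilon^r)-N\,\bigl(Cx+F(\varepsilon)\bigr)\ \ge\ NK .
\end{equation}

\emph{Three raters.} Here $C=3$, $F=3\varepsilon^2-2\varepsilon^3$ and $N=2\varepsilon-3\varepsilon^2-x$. Expanding gives
\[
W=3x^2+4\varepsilon^3x+\varepsilon^4 .
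\]
Since $2\varepsilon-3\varepsilon^2\le1/3$ and $N>0$, both $N$ and $x$ are at most $1/3$. Hence $NK=N(3+x)x^2\le\frac{10}9x^2\le W$.

\emph{Five raters.} Here $C=10$, $F=10\varepsilon^3-15\varepsilon^4+6\varepsilon^5$ and $N=\frac32\varepsilon^2-\frac52\varepsilon^3-x$. Expanding, and then setting $x=\xi\varepsilon^3$, gives
\begin{align*}
W&=10x^2+(-10\varepsilon^3+30\varepsilon^4-9\varepsilon^5)\,x+\tfrac52\varepsilon^6-\tfrac32\varepsilon^7\\
&=\varepsilon^6\Bigl[10\bigl(\xi-\tfrac12\bigr)^2+\varepsilon\bigl((30-9\varepsilon)\xi-\tfrac32\bigr)\Bigr].
\end{align*}
The condition $N>0$ forces $\varepsilon<3/5$ and $x<\max_{\varepsilon\ge0}(\frac32\varepsilon^2-\frac52\varepsilon^3)=0.08$. The ratio $K/x^2$ increases in $x$, and $1.08^{10}<2.16$, so $K\le60x^2$. Also $N\le\varepsilon\cdot\varepsilon(\frac32-\frac52\varepsilon)\le\frac9{40}\varepsilon$. Thus $NK\le\frac{27}2\varepsilon^7\xi^2$. With $30-9\varepsilon\ge24$, we obtain
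\[
\frac{W-NK}{\varepsilon^6}\ge10\bigl(\xi-\tfrac12\bigr)^2+\varepsilon\bigl(24\xi-\tfrac32-\tfrac{27}2\xi^2\bigr).
\]
For fixed $\xi\ge0$, the right side is affine in $\varepsilon$. It is non-negative at $\varepsilon=0$, and at $\varepsilon=3/5$ it equals $1.9\,\xi^2+4.4\,\xi+1.6>0$. This proves \eqref{eq:W}.

\emph{Seven or more raters.} Fix $x>0$ and give criteria $2,\dots,k$ the common value $\varepsilon'$ with $(1-\varepsilon'^{\,r})^{-(k-1)}=1+x$. As $k\to\infty$, we have $\varepsilon'\to0$ and $F(\varepsilon')/\varepsilon'^{\,r}\to C$, so $y\to(1+x)^C-1$. It therefore suffices to find $\varepsilon$ and $x$ for which \eqref{eq:L} is positive with $y=(1+x)^C-1$.

Take $x=\xi\varepsilon^r$ with $\xi>0$ fixed, and put $u=r/(1+\xi)$. Integrating $F'$ and using $r\ge2$,
\[
y+F(\varepsilon)=C\varepsilon^r\Bigl[1+\xi-\frac{hr}{r+1}\,\varepsilon+O(\varepsilon^2)\Bigr]\qquad(\varepsilon\to0).
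\]
Hence
\[
L=\frac u\varepsilon-h-\frac u\varepsilon\,(1-h\varepsilon)\Bigl(1+\frac{hu}{r+1}\,\varepsilon\Bigr)+O(\varepsilon)
=h\Bigl(u-1-\frac{u^2}{r+1}\Bigr)+O(\varepsilon).
\]
The choice $\xi=(r-1)/(r+1)$ gives $u=(r+1)/2$ and $L=h(h-2)/4+O(\varepsilon)$. For $h\ge3$ this is positive when $\varepsilon$ is small. \qed

\end{document}
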